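# Thompson Sampling for Instance-Optimal Policy Identification in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The best finite-confidence, instance-dependent algorithms for finding an $\varepsilon$-optimal policy in an unknown tabular MDP enumerate all policies. Their guarantees also exceed the known lower bound by powers of the horizon and by additive terms that can be of order $\varepsilon^{-2}$. We address both problems with an idea from combinatorial pure exploration: draw many independent Gaussian copies of the empirical model, solve each one, and keep the largest gap to the empirical leader. We define a complexity $C$ that accounts for rewards and transitions, and prove that every correct algorithm needs $\Omega(C\log\frac1\delta)$ episodes, up to a term of order $1/\varepsilon$. Our algorithm, TS-Plan, uses $O(C\log\frac1\delta)$ episodes in expectation, plus a Gaussian-width term independent of $\delta$ and a term of order $\tilde O(1/\varepsilon)$. The constants in front of $C\log\frac1\delta$ are universal. The running time is polynomial in the size of the MDP, $1/\varepsilon$ and $1/\delta$, with an arbitrarily small exponent on $1/\delta$.

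## 1 Introduction

In policy identification, a learner plays episodes in an unknown Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. It must stop and return a policy that is $\varepsilon$-optimal with probability $1-\delta$ (Fiechter, 1994). The worst-case number of episodes is of order $SAH^3\varepsilon^{-2}\log\frac1\delta$ (Domingues et al., 2021; Zamir et al., 2026). A particular MDP can be much easier, and two questions about this have been raised.

The first is statistical: how many episodes does a given MDP require? Al-Marjani et al. (2023a) proved a lower bound by perturbing the rewards. Narang et al. (2024) showed that the transitions can cost more, and their upper bound leaves a gap.

The second is computational. The algorithms that come near the lower bound list all $A^{SH}$ policies. Al-Marjani et al. (2023a) ask whether a polynomial-time algorithm can do as well, and Shah et al. (2026) record this question as open.

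The computational difficulty comes from the shape of the confidence radius. Suppose policy $\pi$ visits a state-action pair $x$ with probability $p^\pi(x)$, and $x$ has been observed $n(x)$ times. Dynamic programming can optimize the additive bonus $\sum_x p^\pi(x)/\sqrt{n(x)}$. The true uncertainty behaves like $(\sum_x p^\pi(x)^2/n(x))^{1/2}$, which can be much smaller and is not an expected cumulative reward.

Wang and Zhu (2022) met this mismatch in combinatorial bandits. Their algorithm TS-Explore replaces bonuses by independent Gaussian samples, which add up in the Euclidean way and keep the offline problem linear. It solves many sampled instances and uses the one in which the empirical leader loses by the most. We carry this idea to MDPs with unknown dynamics, where there are three new obstacles.

First, values are nonlinear in the transitions, and rare transitions have heavier tails than Gaussians. We perturb the *square roots* of the transition probabilities and use Poisson sample sizes. Every sample is then a valid MDP, the estimation error has independent sub-Gaussian coordinates, and all values are nearly linear.

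Second, the learner cannot query a chosen state. We show that the expected largest gap, after linearization, has convex lower bounds that the winning samples reveal. An online learner uses them to find an exploration policy.

Third, refining the precision in phases normally multiplies $\log\frac1\delta$ by the number of phases. We show that the largest gap gives a valid stopping test on the same data that selected the policy, whatever happened earlier. Only the last phase has to be accurate with confidence $1-\delta$.

The result is a lower bound and an algorithm whose leading terms agree up to a universal constant. This answers the first question at leading order. It also answers the second question positively under the classical PAC notion of efficiency, which allows time polynomial in $1/\varepsilon$ and $1/\delta$.

## 2 Related Works

MOCA (Wagenmaker et al., 2022) and PRINCIPLE (Al-Marjani et al., 2023b) are efficient and instance-dependent, but do not match the lower bound. Tirinzoni et al. (2022) obtain near-optimality for deterministic transitions.

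The closest finite-confidence results are PEDEL (Wagenmaker and Jamieson, 2022) and PERP (Narang et al., 2024). Both enumerate the policy class $\Pi$. Both multiply a design value by at least $H^4\log\frac1\varepsilon\log\frac{|\Pi|}{\delta}$ when the optimal policy is not unique, and PERP then has a lower-order term of order $\varepsilon^{-5/3}$. Our bound has no extra factor on the leading term, replaces $\log|\Pi|$ by a Gaussian width, and has a lower-order term of order $\varepsilon^{-1}$. Their bounds hold with high probability. Ours holds in expectation, as the lower bounds do.

Kone and Jamieson (2026) combine posterior sampling with an online learner, at polynomial cost per episode, and prove optimality as $\delta\to0$. Z. Li et al. (2024) used this combination for linear bandits. We give up the exact asymptotic constant and obtain a bound at every $\delta$.

Several other ingredients are borrowed:

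- Minimizing a Gaussian width with a linear oracle is due to Katz-Samuels et al. (2020), for bandits. In their efficient algorithm the width multiplies $\log\frac1\delta$.
- Exploring at low confidence and then verifying appears in Karnin (2016) and Chen et al. (2017).
- Our warm-up deletes rare transitions as in Qiao et al. (2022).
- Our correctness proof uses a critical radius, as in localized empirical process theory (Koltchinskii, 2006).

## 3 Model Setting

### 3.1 Policy Identification

Episodes start at a fixed state $s_1$, and $A\ge2$. Let $X$ be the set of triples $x=(h,s,a)$, and let $m=|X|=SAH$. Playing $x$ gives a 1-sub-Gaussian reward with mean $r_x\in[0,1]$ and, independently, a next state drawn from $P_x$. Both $r$ and $P$ are unknown.

Let $\Pi$ be the set of deterministic Markov policies. We write $V_h^\pi$ for the value functions, with $V^\pi_{H+1}=0$ and $V^\pi=V_1^\pi(s_1)$. Fix $\pi^*\in\Pi$ that is optimal from every state. A superscript $*$ refers to $\pi^*$, and $\Delta(\pi)=V^*-V^\pi$.

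The probability that a policy $\mu$ visits $x$ is $p^\mu(x)$. The set $\Omega$ of all vectors $p^\mu$ is convex, and each of its elements comes from a randomized Markov policy.

Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,0.1]$. An algorithm is *$(\varepsilon,\delta)$-PAC* if, on every MDP, it returns $\pi\in\Pi$ with $\Delta(\pi)\le\varepsilon$ with probability at least $1-\delta$. Its number of episodes is $\tau$. The symbol $|\cdot|$ denotes the Euclidean norm and $\circ$ the entrywise product. The letter $c$ denotes a large enough universal constant, which may change between occurrences.

### 3.2 Complexity Measures

Put $u_x=\sqrt{P_x}$, entrywise. We describe the MDP by the vector $\theta\in\mathbb R^D$, where $D=m(S+1)$, with blocks $\theta_x=(r_x,2u_x)$.

Conversely, *every* $\theta'\in\mathbb R^D$ describes an MDP. Write its block as $(r'_x,y'_x)$ and choose a unit vector $u'_x$ with $y'_x=|y'_x|u'_x$. The mean reward is then $r'_x$ and the transition law is $u'_x\circ u'_x$. We write $V^\pi(\theta')$ for values in this MDP. We write $\mathsf{Plan}(\theta')\in\Pi$ for the optimal policy found by backward induction.

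The gradient of $V^\pi$ at $\theta$ has blocks
$$g^\pi_x=p^\pi(x)\,\bigl(1,\;u_x\circ(V^\pi_{h+1}-P_xV^\pi_{h+1})\bigr),\qquad |g_x^\pi|\le Hp^\pi(x).$$

Let $n$ be a positive function on a subset of $X$. Then $z/\sqrt n$ denotes the vector with blocks $z_x/\sqrt{n(x)}$ on that subset and zero blocks elsewhere. With $Z\sim\mathcal N(0,I_D)$, define
$$C=\inf_{\rho}\max_{\pi\in\Pi}\frac{|(g^\pi-g^*)/\sqrt\rho|^2}{(\Delta(\pi)+\varepsilon)^2},\qquad
\Gamma=\inf_{\rho}\Bigl(\mathbb E\max_{\pi\in\Pi}\frac{|\langle g^\pi-g^*,Z/\sqrt\rho\rangle|}{\Delta(\pi)+\varepsilon}\Bigr)^2 .$$
Here $\rho$ ranges over the elements of $\Omega$ that are positive on all reachable triples.

For comparison, Al-Marjani et al. (2023a) prove the asymptotic lower bound $C_{\rm LB}\log\frac1\delta$ for Gaussian rewards, where
$$C_{\rm LB}=2\min_{\pi':\Delta(\pi')\le\varepsilon}\ \min_\rho\ \max_\pi\ \frac{|(p^\pi-p^{\pi'})/\sqrt\rho|^2}{(\Delta(\pi)-\Delta(\pi')+\varepsilon)^2}.$$
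They bound the complexity measure of PEDEL by $8H^5C_{\rm LB}+4H^6/(\varepsilon\vee\Delta_{\min})^2$, where $\Delta_{\min}=\min_{\pi\ne\pi^*}\Delta(\pi)$.

**Proposition 3.1.**

1. $C\le4H^3m/\varepsilon^2$ and $\Gamma\le2C\log(2|\Pi|)\le 2mC$.
2. $C_{\rm LB}/2\le C\le8H^2C_{\rm LB}+16H^3/(\varepsilon\vee\Delta_{\min})^2$.
3. $\Gamma\le c\,SAH^3\log(2m)\,(\varepsilon^{-2}+S\varepsilon^{-1})$.

*Proof.* Let $\rho$ maximize $\sum_x\log\rho(x)$ over $\Omega$, with the sum taken over reachable triples (a design of this kind is used by G. Li et al., 2024). First-order optimality gives $\sum_xp^\pi(x)/\rho(x)\le m$ for every $\pi$. Hence $|g^\pi/\sqrt\rho|^2\le H^2m$, which gives the bound on $C$. The bound on $\Gamma$ in part 1 is the Gaussian maximal inequality.

For the first inequality of part 2, take $\pi'=\pi^*$ and keep only the reward coordinates. For the second, let $\rho_1$ attain $C_{\rm LB}$. The triangle inequality through $\pi'$ gives $|(p^\pi-p^*)/\sqrt{\rho_1}|^2\le2C_{\rm LB}(\Delta(\pi)+\varepsilon)^2$. Also,
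$$|g^\pi_x-g^*_x|^2\le2H^2(p^\pi(x)-p^*(x))^2+8H^2p^*(x)^2.$$
Now use the design $(\rho_1+p^*)/2$.

For part 3, write $g^\pi_x=p^\pi(x)(a_x+b^\pi_x)$ with $a_x=(1,u_x\circ(V^*_{h+1}-P_xV^*_{h+1}))$. Since $0\le P_xV^*_{h+1}\le V_h^*(s)\le H$, telescoping along a trajectory gives
$$\sum_xp^\pi(x)|a_x|^2\le H+\sum_h\mathbb E_\pi\bigl[V_h^*(s_h)^2-(P_{x_h}V^*_{h+1})^2\bigr]\le3H^2.$$
Since $\mathbb E_\pi(V_h^*-V^\pi_h)(s_h)\le\Delta(\pi)$, we also have $\sum_xp^\pi(x)|b_x^\pi|^2\le H^2\Delta(\pi)$. For the design $\rho$ of part 1, Cauchy–Schwarz gives
$$|\langle g^\pi,Z/\sqrt\rho\rangle|\le H\sqrt m\Bigl(\sqrt3\max_x\frac{|\langle a_x,Z_x\rangle|}{|a_x|}+\sqrt{\Delta(\pi)}\max_x|Z_x|\Bigr).$$
The two maxima have expectations $O(\sqrt{\log 2m})$ and $O(\sqrt{S+\log 2m})$. Apply this to $\pi$ and $\pi^*$, and divide by $\Delta(\pi)+\varepsilon$. ∎

## 4 Thompson Sampling-based Policy Identification Algorithm

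### 4.1 Algorithm Framework

TS-Plan takes a parameter $\beta\ge1$ and uses a large universal constant $B$. Set
$$M_0=\lceil100H/\varepsilon\rceil^2,\quad M_1=\lceil M_0\delta^{-1/\beta}\rceil,\quad \ell=\log M_0,\quad K=\lceil\log_2(16H/\varepsilon)\rceil\le\ell,$$
$$\alpha=\frac\delta{M_0},\quad \Lambda=c\Bigl(D+\log\frac1\alpha\Bigr),\quad \varepsilon_0=\frac{\varepsilon}{100m},\quad\eta=\frac{\varepsilon_0}{2100H^2m}.$$
The algorithm has four subroutines.

**Warm-up** builds a substochastic kernel $P^\circ$ that is used only for navigation. We write $q^\mu(x)$ for visit probabilities under $P^\circ$. Let $k_0=cH^2\Lambda$ and $T=\lceil20k_0m^2S/\eta\rceil$. For $h=1,\dots,H$ and each $x$ in layer $h$:

1. Compute a policy $\pi_x$ that maximizes $q^\pi(x)$. This uses only earlier layers of $P^\circ$.
2. Play $\pi_x$ for $T$ episodes. In these episodes, count the visits $k(x)$ to $x$ and the transitions $k(x,s')$ from $x$ to $s'$.
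3. Set $P^\circ_x(s')=k(x,s')/k(x)$ if $k(x,s')\ge k_0$, and $P^\circ_x(s')=0$ otherwise.

Let $W(x)=q^{\pi_x}(x)$ and $X_0=\{x:W(x)\ge\eta\}$. Let $\nu$ be the uniform mixture of the policies $\pi_x$, so that $q^\nu\ge W/m$. On $X_0$, put $n_0=\Lambda W/\eta\ge\Lambda$. An *allocation* is a function on $X_0$ of the form
$$n=t\,\bigl(n_0+N(q^\mu+q^\nu)\bigr),\qquad t\ge1,\ N\ge0,$$
stored together with $(t,N,\mu)$.

**Collect**$(n)$ estimates the model from fresh data. It plays $\mu$ for $\lceil12tN\rceil$ episodes and $\nu$ for $\lceil12t(N+m\Lambda/\eta)\rceil$ episodes. For each $x\in X_0$ it draws an independent $L_x\sim{\rm Poisson}(n(x))$. Let $\hat r_x$ be the mean of the first $\lceil n(x)\rceil$ rewards at $x$. Let $k_x(s')$ be the number of times $s'$ occurs among the first $L_x$ next states. The output has blocks
$$\hat\theta_x=\bigl(\hat r_x,\ 2\sqrt{k_x/n(x)}\bigr).$$
If $x\notin X_0$, or if $x$ was visited too rarely, it sets $\hat\theta_x=(0,2e_1)$, where $e_1$ is the first basis vector.

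**Estimate**$(\hat\theta,n,M)$ is the sampling step and plays no episodes. Let $\hat\pi=\mathsf{Plan}(\hat\theta)$ and $G_\pi(\cdot)=V^\pi(\cdot)-V^{\hat\pi}(\cdot)$. One round is as follows.

1. Draw independent $Z_1,\dots,Z_M\sim\mathcal N(0,I_D)$ and put $\bar Z_k=Z_k\mathbf 1\{|Z_k|^2\le\Lambda\}$.
2. For each $k$, put $\theta^k=\hat\theta+\bar Z_k/\sqrt n$ and $\pi_k=\mathsf{Plan}(\theta^k)$.
3. Let $k^*$ maximize $G_{\pi_k}(\theta^k)$, and record this largest gap $Y$. Put $\tilde\pi=\pi_{k^*}$ and $z=\bar Z_{k^*}$.
4. For $x\in X_0$, record $Y^x=G_{\tilde\pi}(\hat\theta+z^x/\sqrt{n_0})-G_{\tilde\pi}(\hat\theta)$. Here $z^x$ is $z$ with all blocks other than $x$ set to zero.

The $i$-th call to Estimate runs $\lceil c(H/\varepsilon_0)^2\log(mi/\alpha)\rceil$ independent rounds. It returns the average $\hat Y$ of $Y$ and the weights $a(x)=\sqrt{n_0(x)}\,|\text{average of }Y^x|$.

**Design**$(\hat\theta,\omega,M)$ looks for a cheap allocation with $\hat Y\le\omega$. It tries $N=1,2,4,\dots$ up to $N_{\max}=cH^3m\Lambda/\varepsilon^2$. For each $N$ it starts from the uniform policy $\mu_1$ and performs $J=\lceil201H^6N^2\varepsilon^{-2}\log A\rceil$ iterations. Iteration $j$ is as follows.

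1. Put $n_j=n_0+N(q^{\mu_j}+q^\nu)$ and $(\hat Y,a)=\text{Estimate}(\hat\theta,n_j,M)$.
2. If $\hat Y\le\omega$, return $n_j$.
3. Put $b_j(x)=a(x)/(10H\,n_j(x)^{3/2})$ on $X_0$, and $b_j=0$ elsewhere.
4. Obtain $\mu_{j+1}$ by the exponential-weights update of Fact C.4, with reward $b_j$ and kernel $P^\circ$.

If no iteration returns, Design returns $n_0$.

> **Algorithm 1: TS-Plan**
>
> 1. Run Warm-up, and set $\hat\theta\leftarrow\text{Collect}(n_0)$.
> 2. For $\omega=2^K\varepsilon,\,2^{K-1}\varepsilon,\dots,2\varepsilon$: set $\hat\theta\leftarrow\text{Collect}(B\cdot\text{Design}(\hat\theta,\omega,M_0))$.
> 3. Set $n\leftarrow\text{Design}(\hat\theta,\varepsilon,M_1)$ and $\hat\theta\leftarrow\text{Collect}(B^2\beta n)$.
> 4. If $\text{Estimate}(\hat\theta,Bn,M_1)$ gives $\hat Y>\varepsilon$, set $\hat\theta\leftarrow\text{Collect}(Bn_0/\varepsilon)$.
> 5. Return $\mathsf{Plan}(\hat\theta)$.

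### 4.2 Analysis of TS-Plan

**Theorem 4.1.** For every $\beta\ge1$, TS-Plan is $(\varepsilon,\delta)$-PAC and
$$\mathbb E\tau\le c\,C\log\frac1\delta+c(\beta+\ell)(\Gamma+C\ell)+c\,m^{10}(\beta+\ell)\,\frac{\log\frac1\delta+\ell}{\varepsilon}.$$
It always halts within $\delta^{-1/\beta}\,{\rm poly}(m,\beta,\frac1\varepsilon,\log\frac1\delta)$ elementary real operations and random draws.

**Theorem 4.2.** Let an algorithm be $(\varepsilon,\delta)$-PAC on all MDPs with unit-variance Gaussian rewards and means in $[0,1]$. On every such MDP with means in $[\frac14,\frac34]$,
$$\mathbb E\tau\ge\frac1{64}\Bigl(C-\frac{1300H^2m}{\varepsilon}\Bigr)\log\frac1{4\delta}.$$

Taking $\beta$ constant and comparing the two bounds gives the following.

**Corollary 4.3.** In the setting of Theorem 4.2, suppose $C\ge m^{10}\ell/\varepsilon$ and $\log\frac1\delta\ge\ell(\Gamma/C+\ell)$. Then the smallest expected number of episodes of any $(\varepsilon,\delta)$-PAC algorithm on this MDP is $\Theta(C\log\frac1\delta)$, with universal constants. TS-Plan attains it.

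**Remark 4.4.** Fix $\beta$. By Proposition 3.1, the first two terms of Theorem 4.1 are at most a constant times
$$\Bigl(H^2C_{\rm LB}+\frac{H^3}{(\varepsilon\vee\Delta_{\min})^2}\Bigr)\Bigl(\log\frac1\delta+\ell\log|\Pi|+\ell^2\Bigr).$$
This is the form in which PEDEL is known to approach $C_{\rm LB}$, with three fewer powers of $H$ and without enumeration. Since $C\le4\Gamma$ (Fact C.1), part 3 of the proposition shows that these terms are also within logarithmic factors of the minimax rate for $\varepsilon\le1/S$.

**Remark 4.5.** The parameter $\beta$ plays the role of the choice $q=\delta^{1/\beta}$ in Wang and Zhu (2022). With $\beta=\log\frac1\delta$, the time is polynomial in $\log\frac1\delta$, but then $\Gamma+C\ell$ multiplies $\log\frac1\delta$. We do not claim the optimal leading term at that running time.

The rest of this section proves Theorem 4.1. Theorem 4.2 is proved in Section 5. Both proofs use the following expansion, which is proved in Appendix A.

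**Lemma 4.6.** If $|r'_x-r_x|\le2$ for all $x$, then for every $\pi\in\Pi$,
$$|V^\pi(\theta')-V^\pi-\langle g^\pi,\theta'-\theta\rangle|\le19H^2\sum_xp^\pi(x)|\theta'_x-\theta_x|^2.$$

#### Good events

Call $\hat\theta$ *regular* if its mean rewards are within $1$ of the true ones and
$$|V^\pi(\hat\theta+z/\sqrt n)-V^\pi(\hat\theta)-\langle g^\pi,z/\sqrt n\rangle|\le\varepsilon_0\quad\text{for all }\pi\in\Pi,\ n\ge n_0,\ |z|^2\le\Lambda.$$
Call it *$\omega$-accurate* if it is regular and
$$|V^{\pi^*}(\hat\theta)-V^\pi(\hat\theta)-\Delta(\pi)|\le(\Delta(\pi)+\omega)/4\quad\text{for all }\pi\in\Pi.$$

Let $\hat\pi=\mathsf{Plan}(\hat\theta)$ and $\hat\Delta(\pi)=V^{\hat\pi}(\hat\theta)-V^\pi(\hat\theta)$. Define two seminorms:
$$F_{n,\omega}(z)=\max_\pi\frac{|\langle g^\pi-g^*,z/\sqrt n\rangle|}{\Delta(\pi)+\omega},\qquad \hat F_{n,\omega}(z)=\max_\pi\frac{|\langle g^\pi-g^{\hat\pi},z/\sqrt n\rangle|}{\hat\Delta(\pi)+\omega}.$$
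For such a seminorm, put $\|F\|=\max_{|z|\le1}F(z)$ and $w_M(F)=\mathbb E\max_{k\le M}F(Z_k)$.

Suppose $\hat\theta$ is $\omega$-accurate. Applying the definition to $\hat\pi$ gives $\Delta(\hat\pi)\le\omega/3$ and $\hat\Delta(\pi^*)\le\omega/4$. Hence $(\hat\Delta(\pi)+\omega)/(\Delta(\pi)+\omega)\in[\frac34,\frac32]$ for every $\pi$. The triangle inequality through $\pi^*$ or $\hat\pi$ then compares the seminorms, and we have
$$\Delta(\hat\pi)\le\omega/3,\qquad F_{n,\omega}/4\le\hat F_{n,\omega}\le4F_{n,\omega}.\tag{1}$$

We use two events.

- $\mathcal E_0$: for all Markov policies $\mu$ and all $x$, $\ q^\mu(x)/3\le p^\mu(x)\le3q^\mu(x)+\eta/m$.
- $\mathcal E_1$: in every call to Estimate with a regular $\hat\theta$, the averages of $Y$ and of all $Y^x$ are within $\varepsilon_0$ of their expectations.

For regular $\hat\theta$, all models used in Estimate have mean rewards in $[-2,3]$, so $|Y|,|Y^x|\le10H$. By Hoeffding's inequality, the $i$-th call violates $\mathcal E_1$ with probability at most $\alpha/(2i^2)$. Thus $\Pr[\mathcal E_1]\ge1-\alpha$.

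**Lemma 4.7.** $\Pr[\mathcal E_0]\ge1-\alpha$. Moreover, there is a universal $c_0>0$ such that the following hold for $\hat\theta=\text{Collect}(n)$, conditionally on any past in $\mathcal E_0$.

1. $\hat\theta$ is regular with probability at least $1-\alpha$.
2. Let $\omega\ge\varepsilon$, $M\ge2$ and $b\ge1$ be determined by the past, with $w_M(F_{n,\omega})\le c_0/\sqrt b$. Then $\hat\theta$ is $\omega$-accurate with probability at least $1-\alpha-M^{-b}$.

The proof is in Appendix B.

#### The largest gap

Fix a regular $\hat\theta$ and $M\in\{M_0,M_1\}$. The linearized expected largest gap is
$$\Phi(n)=\mathbb E\max_{k\le M,\ \pi\in\Pi}\bigl[\langle g^\pi-g^{\hat\pi},\bar Z_k/\sqrt n\rangle-\hat\Delta(\pi)\bigr].$$
The next lemma shows that $\Phi$ measures the quantity needed in Lemma 4.7.

**Lemma 4.8.** There is a universal $c_1>0$ such that, for $\omega\ge\varepsilon$ and $n\ge n_0$:

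1. $w_M(\hat F_{n,\omega})\le4(1+\Phi(n)/\omega)$.
2. If $w_M(\hat F_{n,\omega})\le c_1$, then $\Phi(n)\le0.6\,\omega$.

*Proof.* Write $\hat F=\hat F_{n,\omega}$. Let $L\ge0$ be the maximum inside $\Phi$, and let
$$R=\max_{k,\pi}\frac{\langle g^\pi-g^{\hat\pi},\bar Z_k/\sqrt n\rangle}{\hat\Delta(\pi)+\omega}\ge0.$$
If $R\ge1$, the pair attaining $R$ shows that $L\ge R\omega$. So $R\le1+L/\omega$ always. By symmetry of the samples, $\mathbb E\max_k\hat F(\bar Z_k)\le2(1+\Phi(n)/\omega)$.

Removing the truncation adds at most $M\|\hat F\|\,\mathbb E[|Z|;|Z|^2>\Lambda]$. Since $M\le2/\alpha$, the choice of $\Lambda$ makes this at most $\|\hat F\|/4$. By Fact C.1 this is at most $w_M(\hat F)/2$, and part 1 follows.

For part 2, let $U=\max_k\hat F(Z_k)$. Regularity gives $\hat\Delta\le3H$, so
$$L\le\max_\pi\bigl[U(\hat\Delta(\pi)+\omega)-\hat\Delta(\pi)\bigr]\le\omega/2+(U-\tfrac12)_+(3H+\omega).$$
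Fact C.1 gives $\|\hat F\|\le c\,c_1/\sqrt{\log M}$. For small enough $c_1\le\frac14$, its tail bound gives
$$\mathbb E(U-\tfrac12)_+\le\int_{1/4}^\infty e^{-t^2/(2\|\hat F\|^2)}\,dt\le\frac1M.$$
Finally, $(3H+\omega)/M\le0.1\,\omega$. ∎

The algorithm does not know the gradients $g^\pi$. The winning samples nevertheless give it the value of $\Phi$ and a convex lower bound on $\Phi$.

**Lemma 4.9.** On $\mathcal E_1$, the output of $\text{Estimate}(\hat\theta,n,M)$ satisfies $|\hat Y-\Phi(n)|\le3\varepsilon_0$. Moreover, for all $n'\ge n_0$,
$$\Phi(n')\ge\Phi(n)+\sum_{x\in X_0}a(x)\Bigl(\frac1{\sqrt{n'(x)}}-\frac1{\sqrt{n(x)}}\Bigr)-\frac\varepsilon{10}.$$

*Proof.* By regularity, for all $k$ and $\pi$, the gap $G_\pi(\theta^k)$ is within $2\varepsilon_0$ of the bracket in $\Phi$. This gives the first claim. It also shows that $(k^*,\tilde\pi)$ maximizes the bracket up to $4\varepsilon_0$.

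Put $\gamma(x)=\mathbb E\langle g_x^{\tilde\pi}-g_x^{\hat\pi},z_x\rangle$, where the expectation is over one round. Then
$$\Phi(n)\le\sum_x\frac{|\gamma(x)|}{\sqrt{n(x)}}-\mathbb E\hat\Delta(\tilde\pi)+4\varepsilon_0.$$

In the definition of $\Phi(n')$, flip the sign of block $x$ in all $M$ samples whenever $\gamma(x)<0$. This does not change their joint law. Bound the maximum from below by its value at the pair $(k^*,\tilde\pi)$ computed from the unflipped samples. This gives
$$\Phi(n')\ge\sum_x\frac{|\gamma(x)|}{\sqrt{n'(x)}}-\mathbb E\hat\Delta(\tilde\pi).$$

Regularity and $\mathcal E_1$ give $\bigl|a(x)-|\gamma(x)|\bigr|\le3\varepsilon_0\sqrt{n_0(x)}$. Subtract the two displays and replace $|\gamma|$ by $a$. The total loss is at most $4\varepsilon_0+6m\varepsilon_0\le\varepsilon/10$. ∎

By Lemmas 4.8 and 4.9, on $\mathcal E_1$ and for regular $\hat\theta$ and $\omega\ge\varepsilon$,
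$$\hat Y\le\omega\ \Longrightarrow\ w_M(\hat F_{n,\omega})\le9,\qquad\qquad w_M(\hat F_{n,\omega})\le c_1\ \Longrightarrow\ \hat Y\le\omega.\tag{2}$$

**Lemma 4.10.** Suppose $\mathcal E_0\cap\mathcal E_1$ holds, $\omega\ge\varepsilon$, and $\hat\theta$ is $\omega$-accurate. Then $\text{Design}(\hat\theta,\omega,M)$ returns an allocation $n$ with
$$w_M(F_{n,\omega})\le36\qquad\text{and}\qquad N\le c\,(\Gamma+(C+1)\log M).$$

*Proof.* Any allocation returned in step 2 of Design satisfies the first bound, by (1) and (2). It remains to show that step 2 returns once $N\ge N^*:=c(\Gamma+(C+1)\log M)$. By Proposition 3.1, the constant in $N_{\max}$ can be chosen so that $N_{\max}\ge2N^*$.

Let $\rho_1$ and $\rho_2$ attain the infima defining $C$ and $\Gamma$ to within $1$. Choose a Markov policy $\bar\mu$ with $p^{\bar\mu}=(\rho_1+\rho_2)/2$, and put $\bar n=n_0+N(q^{\bar\mu}+q^\nu)$. On $X_0$ we have $q^\nu\ge\eta/m$, so $\mathcal E_0$ gives $\bar n\ge Np^{\bar\mu}/3\ge N\rho_i/6$.

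The width $w_1(F_{n,\omega})$ is a convex function of the block multipliers $1/\sqrt{n(x)}$, and it is even in each of them. It therefore cannot increase when a multiplier is reduced or set to zero. Hence
$$\|F_{\bar n,\omega}\|^2\le6(C+1)/N,\qquad w_1(F_{\bar n,\omega})^2\le6(\Gamma+1)/N.$$
For $N\ge N^*$, Fact C.1 and (1) give $w_M(\hat F_{\bar n,\omega})\le c_1$. By Lemma 4.8, $\Phi(\bar n)\le0.6\,\omega$.

Suppose iteration $j$ does not return. Then $\Phi(n_j)\ge0.97\,\omega$. Lemma 4.9 and the convexity of $t\mapsto t^{-1/2}$ give
$$\frac\varepsilon4\le\sum_xa(x)\Bigl(\frac1{\sqrt{n_j(x)}}-\frac1{\sqrt{\bar n(x)}}\Bigr)\le\sum_x\frac{a(x)(\bar n(x)-n_j(x))}{2n_j(x)^{3/2}}=5HN\langle b_j,q^{\bar\mu}-q^{\mu_j}\rangle.$$
Also $b_j\in[0,1]^X$, since $a\le10H\sqrt{n_0}$ and $n_j\ge n_0\ge1$.

If none of the $J$ iterations returned, Fact C.4 would give $J\varepsilon/(20HN)\le H^2\sqrt{J\log(A)/2}$. This means $J\le200H^6N^2\varepsilon^{-2}\log A$, contrary to the choice of $J$. ∎

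#### Correctness

Condition on a past in $\mathcal E_0$ up to the choice of $n$ in line 3. We assume nothing about the quality of $n$.

The function $\omega\mapsto w_{M_1}(F_{Bn,\omega})$ is continuous, nonincreasing, and tends to zero. Let $\omega^*$ be the smallest $\omega\ge\varepsilon$ at which it is at most $c_0\sqrt B$. Then $w_{M_1}(F_{B^2\beta n,\omega^*})\le c_0/\sqrt\beta$. Since $M_1^{-\beta}\le\alpha$, Lemma 4.7 shows that the estimate in line 3 is $\omega^*$-accurate with probability at least $1-2\alpha$. Assume this and $\mathcal E_1$.

If $\omega^*>\varepsilon$, then equality holds in the definition of $\omega^*$. By (1), for $B$ large,
$$w_{M_1}(\hat F_{Bn,\varepsilon})\ge w_{M_1}(\hat F_{Bn,\omega^*})\ge c_0\sqrt B/4>9.$$
By (2), line 4 then replaces $\hat\theta$. So if line 4 keeps $\hat\theta$, then $\omega^*=\varepsilon$, and the output is $\varepsilon$-optimal by (1).

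Suppose instead that line 4 collects with $n'=Bn_0/\varepsilon$. On $\mathcal E_0$ we have $p^\pi/n_0\le4\eta/\Lambda$ on $X_0$. Therefore
$$\|F_{n',\varepsilon}\|^2\le\frac{16H^3\eta}{B\Lambda\varepsilon}\le\frac1{B\Lambda}.$$
With $M=\lceil1/\alpha\rceil$, Fact C.1 gives $w_M(F_{n',\varepsilon})\le1/\sqrt B\le c_0$. So the new estimate is $\varepsilon$-accurate with probability at least $1-2\alpha$.

The total error probability is at most $6\alpha\le\delta$.

#### Complexity

Work on $\mathcal E_0\cap\mathcal E_1$. A regular estimate has all values within $2H$ of the truth, so it is $\omega$-accurate for every $\omega\ge16H$. Thus line 1 gives a $2^K\varepsilon$-accurate estimate, except with probability $\alpha$.

Suppose an iteration of line 2 starts with an $\omega$-accurate estimate, and let $n$ be the output of Design. By Lemma 4.10,
$$w_{M_0}(F_{Bn,\omega/2})\le72/\sqrt B\le c_0.$$
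So the next estimate is $(\omega/2)$-accurate, except with probability $\alpha+1/M_0$. By induction, line 3 starts with an $\varepsilon$-accurate estimate.

In line 3, Lemma 4.10 gives $w_{M_1}(F_{B^2\beta n,\varepsilon})\le36/(B\sqrt\beta)$. So the new estimate is $\varepsilon$-accurate, except with probability $2\alpha$. For this estimate, (1) gives $w_{M_1}(\hat F_{Bn,\varepsilon})\le144/\sqrt B\le c_1$. By (2), line 4 collects nothing.

All these events, including $\mathcal E_0$ and $\mathcal E_1$, hold except with probability $(2K+5)/M_0\le\varepsilon$. A call to Collect costs $O(t(N+m\Lambda/\eta))$ episodes. So on these events,
$$\tau\le mT+cK\bigl(\Gamma+(C+1)\ell\bigr)+c\beta\bigl(\Gamma+(C+1)\log M_1\bigr)+c(K+\beta)\frac{m\Lambda}\eta .$$
We have $\beta\log M_1\le\log\frac1\delta+\beta(\ell+1)$ and $mT+m\Lambda/\eta\le cm^{10}(\log\frac1\delta+\ell)/\varepsilon$. Hence the right side has the form claimed in Theorem 4.1.

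On every run,
$$\tau\le mT+c(K+\beta)\Bigl(N_{\max}+\frac{m\Lambda}\eta\Bigr)+\frac{cm\Lambda}{\eta\varepsilon}\le c\,m^{10}(\beta+\ell)\frac{\log\frac1\delta+\ell}{\varepsilon^2}.$$
Multiplied by the failure probability $\varepsilon$, this is absorbed in the last term of the theorem.

Finally, the number of calls to Estimate and the number of rounds per call are polynomial in $m$, $1/\varepsilon$ and $\log\frac1\delta$. A round solves at most $M_1$ planning problems and evaluates $O(m)$ policies. This proves Theorem 4.1. ∎

## 5 The Matching Lower Bound

We prove Theorem 4.2 by perturbing $\theta$ in two opposite directions, so that no policy is $\varepsilon$-optimal in both. This handles multiple correct answers at every $\delta$.

We may assume $C\ge1300H^2m/\varepsilon$ and $\mathbb E\tau<\infty$. Fix $N>\mathbb E\tau$. By convexity of $\Omega$, the vector of expected visit counts is at most $N\rho_1$ for some $\rho_1\in\Omega$. Let $\bar W(x)=\max_\pi p^\pi(x)$. Averaging the $m$ maximizing policies gives $\rho_0\in\Omega$ with $\rho_0\ge\bar W/m$. Put $n=N(\rho_0+\rho_1)$.

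By the definition of $C$, there is a policy $\pi$ such that $d=g^\pi-g^*$ and $s=\Delta(\pi)+\varepsilon$ satisfy $|d/\sqrt n|^2\ge Cs^2/(2N)$. Define
$$\zeta_x=\frac{t\,d_x}{n(x)},\qquad t=\frac{4s}{|d/\sqrt n|^2}\le\frac{8N}{C\varepsilon},$$
with $\zeta_x=0$ at unreachable triples. Then
$$\langle d,\zeta\rangle=4s,\qquad\sum_xn(x)|\zeta_x|^2\le32N/C.\tag{3}$$

**The two alternatives are close to $\theta$.** Each block has the form $\zeta_x=(\zeta^0_x,u_x\circ\varphi_x)$ with $P_x\varphi_x=0$, and
$$|\zeta_x^0|,\ \|\varphi_x\|_\infty\le\frac{2tH\bar W(x)}{n(x)}\le\frac{16Hm}{C\varepsilon}\le\frac14.$$
So $\theta\pm\zeta$ have mean rewards in $[0,1]$. Their transition laws are
$$P^\pm_x=\frac{P_x\circ(1\pm\varphi_x/2)^2}{1+P_x\varphi_x^2/4}.$$
Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, we get ${\rm KL}(P_x\|P_x^\pm)\le\frac34P_x\varphi_x^2$. Including the reward, the divergence of one observation at $x$ is at most $|\zeta_x|^2$.

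**They have no common answer.** By (3) and $\bar W\le mn/N$, the remainder in Lemma 4.6 at $\theta\pm\zeta$ is at most $608H^2m/C<\varepsilon/2$ for every policy. If $\sigma\in\Pi$ were $\varepsilon$-optimal in both alternatives, then
$$V^\sigma(\theta+\zeta)+V^\sigma(\theta-\zeta)\ge V^\pi(\theta+\zeta)+V^{\pi^*}(\theta-\zeta)-2\varepsilon.$$
The left side is less than $2V^*+\varepsilon$. The right side is more than $2V^*-\Delta(\pi)+4s-3\varepsilon\ge2V^*+\varepsilon$. This is a contradiction.

Hence, for one of the two alternatives, the event that the algorithm returns a policy that is wrong for that alternative has probability at least $\frac12$ under $\theta$. Under that alternative it has probability at most $\delta$. Fact C.5 and (3) give $32N/C\ge\frac12\log\frac1{4\delta}$. Let $N$ decrease to $\mathbb E\tau$. ∎

## 6 Conclusions

The largest gap among many sampled models provides both an exploration objective and a stopping test in an unknown MDP. With it, TS-Plan attains the leading term $C\log\frac1\delta$ using only planning and policy evaluation, and our lower bound shows that this term is optimal up to a universal constant.

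The result has three limits. We do not prove that the term independent of $\delta$ is optimal on each instance. The term of order $1/\varepsilon$ has a large, unoptimized coefficient and dominates when $C$ is small. Finally, the optimal leading term is obtained in time polynomial in $1/\delta$, not in $\log\frac1\delta$.

## References

- Al-Marjani, A., Tirinzoni, A., Kaufmann, E. (2023a). Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638.
- Al-Marjani, A., Tirinzoni, A., Kaufmann, E. (2023b). Active coverage for PAC reinforcement learning. COLT.
- Chen, L., Gupta, A., Li, J., Qiao, M., Wang, R. (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. COLT.
- Domingues, O. D., Ménard, P., Kaufmann, E., Valko, M. (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT.
- Even-Dar, E., Kakade, S., Mansour, Y. (2009). Online Markov decision processes. Mathematics of Operations Research.
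- Fiechter, C.-N. (1994). Efficient reinforcement learning. COLT.
- Karnin, Z. (2016). Verification based solution for structured MAB problems. NeurIPS.
- Katz-Samuels, J., Jain, L., Karnin, Z., Jamieson, K. (2020). An empirical process approach to the union bound. arXiv:2006.11685.
- Kaufmann, E., Cappé, O., Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. JMLR.
- Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. Annals of Statistics.
- Kone, C., Jamieson, K. (2026). Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921.
- Li, G., Yan, Y., Chen, Y., Fan, J. (2024). Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT.
- Li, Z., Jamieson, K., Jain, L. (2024). Optimal exploration is no harder than Thompson sampling. AISTATS.
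- Narang, A., Wagenmaker, A., Ratliff, L., Jamieson, K. (2024). Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856.
- Qiao, D., Yin, M., Min, M., Wang, Y.-X. (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. ICML.
- Shah, A., Anandanarayanan, R., Moharir, S., Kalyanakrishnan, S. (2026). On-line learning in tree MDPs by treating policies as bandit arms. arXiv:2605.04979.
- Tirinzoni, A., Al-Marjani, A., Kaufmann, E. (2022). Near instance-optimal PAC reinforcement learning for deterministic MDPs. arXiv:2203.09251.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wagenmaker, A., Jamieson, K. (2022). Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. arXiv:2207.02575.
- Wagenmaker, A., Simchowitz, M., Jamieson, K. (2022). Beyond no regret: instance-dependent PAC reinforcement learning. COLT.
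- Wang, S., Zhu, J. (2022). Thompson sampling for (combinatorial) pure exploration. ICML. arXiv:2206.09150.
- Zamir, G., Boone, V., Zurek, M., Chen, Y. (2026). Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165.

## Appendix A. Proof of Lemma 4.6

Put $e_x=|\theta'_x-\theta_x|$ and $Q=\sum_xp^\pi(x)e_x^2$. Let $f_h$ and $f'_h$ be the value functions of $\pi$ under $\theta$ and $\theta'$. Then $|f'_h|\le3H$ and $|f_h'-f_h|\le3H$.

Let $y_x=2u_x$ and $v_x=u'_x-u_x$. Since
$$2|v_x|\le\bigl|2-|y'_x|\bigr|+|y'_x-y_x|\le2|y'_x-y_x|,$$
we have $|v_x|\le e_x$. Moreover,
$$P'_x-P_x=2u_x\circ v_x+v_x\circ v_x,\qquad\|P'_x-P_x\|_1\le|v_x|\,|u'_x+u_x|\le2e_x.$$

Subtracting the two Bellman equations gives
$$V^\pi(\theta')-V^\pi=\sum_xp^\pi(x)\bigl[r'_x-r_x+(P'_x-P_x)f'_{h+1}\bigr].\tag{4}$$
Each bracket is at most $7He_x$ in absolute value. Apply the same identity from the state $s_{h+1}$ and use Jensen's inequality. This gives
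$$\mathbb E_\pi\bigl(f'_{h+1}-f_{h+1}\bigr)^2(s_{h+1})\le49H^2\,\mathbb E_\pi\Bigl(\sum_{j>h}e_{x_j}\Bigr)^2\le49H^3Q.\tag{5}$$

In (4), split $f'=f+(f'-f)$. For the first part, let $w=u_x\circ(f_{h+1}-P_xf_{h+1})$, so that $w\perp u_x$ and $|w|\le H$. Then $(P'_x-P_x)f_{h+1}$ is within $He_x^2$ of $2\langle v_x,w\rangle$. Also,
$$\bigl|2\langle v_x,w\rangle-\langle y'_x-y_x,w\rangle\bigr|=\bigl|2-|y'_x|\bigr|\,|\langle v_x,w\rangle|\le He_x^2.$$
So the reward terms and the first part together equal $\langle g^\pi,\theta'-\theta\rangle$ up to $2HQ$.

For the second part,
$$|(P'_x-P_x)(f'_{h+1}-f_{h+1})|\le2e_x\sqrt{P_x(f'_{h+1}-f_{h+1})^2}+3He_x^2.$$
Sum this with weights $p^\pi(x)$. By Cauchy–Schwarz and (5), the sum is at most $14H^2Q+3HQ$. The total error is at most $19H^2Q$. ∎

## Appendix B. Proof of Lemma 4.7

**The warm-up.** Each of its $D$ counts $k$ is binomial given the past, with some mean $\bar k$. By Bernstein's inequality, with probability $1-\alpha$ all of them satisfy $|k-\bar k|\le\sqrt{2\bar k\Lambda}+\Lambda$. On this event, $k\ge k_0$ implies $|\log(k/\bar k)|\le1/(2H)$, and $k<k_0$ implies $\bar k\le2k_0$.

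Call $(x,s')$ *deleted* if $P^\circ_x(s')=0$. Let $\bar P$ be $P$ with the deleted transitions set to zero, and let $\bar p^\mu\le p^\mu$ be its visit probabilities. The entries of $P^\circ$ and $\bar P$ agree within a factor $e^{1/H}$. So $q^\mu$ and $\bar p^\mu$ agree within a factor $e$.

For a deleted pair $(x,s')$ and any $\mu$, the optimality of $\pi_x$ gives
$$\bar p^\mu(x)P_x(s')\le e^2p^{\pi_x}(x)P_x(s')\le\frac{2e^2k_0}T\le\frac\eta{m^2S}.$$
The left side is the probability that $(x,s')$ is the first deleted transition of the episode. Summing over at most $mS$ pairs gives $p^\mu\le\bar p^\mu+\eta/m$. This proves $\mathcal E_0$, which extends to the mixture $\nu$ by linearity. In particular,
$$p^\pi(x)/n_0(x)\le4\eta/\Lambda\ \text{ on }X_0,\qquad p^\pi(x)\le4\eta\ \text{ outside }X_0.\tag{6}$$

**The noise in Collect.** Generate in advance an independent i.i.d. table of outcomes for each $x$, and let the $j$-th visit to $x$ read the $j$-th entry. We analyze the estimator computed from these tables. It equals the actual output whenever every $x\in X_0$ is visited at least $2n(x)$ times and $L_x\le2n(x)$.

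By $\mathcal E_0$, the visit count of $x$ is a sum of independent indicators with mean at least $4n(x)$. Since $n(x)\ge\Lambda$, Chernoff bounds show that the two estimators differ with probability at most $2me^{-\Lambda/3}\le\alpha/2$.

Let $\xi_x=\sqrt{n(x)}(\hat\theta_x-\theta_x)$ on $X_0$, and $\xi_x=0$ elsewhere. By Poisson splitting, the counts $k_x(s')$ are independent Poisson variables with means $n(x)P_x(s')$. So the coordinates of $\xi$ are independent. By Fact C.3 and the assumption on rewards, each satisfies $\Pr[|\xi_i|>t]\le2e^{-t^2/4}$. It follows that
$$\Pr[|\xi|^2>\Lambda]\le3^De^{-\Lambda/8}\le\alpha/2.$$

The reward coordinates of $\xi$ are centered. By Fact C.3, a transition coordinate with $u_x(s')>0$ has $|\mathbb E\xi_{x,s'}|\le1/(\sqrt{n(x)}\,u_x(s'))$, and the others vanish. The matching coordinate of $g^\pi$ is at most $Hp^\pi(x)u_x(s')$ in absolute value. By (6) and $\Lambda\ge mS$,
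$$|\langle g^\pi,\mathbb E\xi/\sqrt n\rangle|\le SH\sum_{x\in X_0}\frac{p^\pi(x)}{n(x)}\le4H\eta.$$

**Regularity.** Assume $|\xi|^2\le\Lambda$. Then the mean rewards of $\hat\theta$ are within $1$ of the truth. Let $\theta'=\hat\theta+z/\sqrt{n'}$, with $n'\ge n_0$ and $|z|^2\le\Lambda$. Its mean rewards are within $2$ of the truth, and $|\theta'_x-\theta_x|\le3$ outside $X_0$. By (6),
$$\sum_xp^\pi(x)|\theta'_x-\theta_x|^2\le16\eta+36m\eta\le52m\eta.$$
The blocks outside $X_0$ contribute at most $12Hm\eta$ to $|\langle g^\pi,\theta'-\theta\rangle|$. With $\bar\xi=\xi-\mathbb E\xi$, Lemma 4.6 gives
$$\bigl|V^\pi(\theta')-V^\pi-\langle g^\pi,\bar\xi/\sqrt n\rangle-\langle g^\pi,z/\sqrt{n'}\rangle\bigr|\le1004H^2m\eta\le\varepsilon_0/2.\tag{7}$$
Subtracting the case $z=0$ proves part 1.

**Accuracy.** Apply Fact C.2 with $u^2=\log(2M^b)$, and then Fact C.1. With probability at least $1-M^{-b}$,
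$$F_{n,\omega}(\bar\xi)\le c\sqrt b\,w_M(F_{n,\omega})\le\tfrac18,$$
provided $c_0$ is small enough. By (7) with $z=0$, the error in the gap of any $\pi$ is then at most
$$(\Delta(\pi)+\omega)/8+\varepsilon_0\le(\Delta(\pi)+\omega)/4.$$
This proves part 2. ∎

## Appendix C. Standard Facts

In the first two facts, $F(z)=\max_{v\in\mathcal T}|\langle v,z\rangle|$ for a finite set $\mathcal T$.

**Fact C.1 (Gaussian maxima and concentration; see Vershynin, 2018).** For $M\ge1$,
$$\|F\|\le2w_1(F),\qquad w_M(F)\le\|F\|\sqrt{2\log(2|\mathcal T|M)},$$
$$c^{-1}\bigl(w_1(F)+\|F\|\sqrt{\log M}\bigr)\le w_M(F)\le w_1(F)+\|F\|\sqrt{2\log M}.$$
Also, $\Pr[\max_{k\le M}F(Z_k)>w_M(F)+t]\le e^{-t^2/(2\|F\|^2)}$ for $t>0$.

**Fact C.2 (Talagrand's comparison inequality; Vershynin, 2018, Sections 8.5–8.6).** Let $\xi$ have independent coordinates with $\Pr[|\xi_i|>t]\le2e^{-t^2/4}$ for all $t>0$. For every $u\ge0$, with probability at least $1-2e^{-u^2}$,
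$$F(\xi-\mathbb E\xi)\le c\,(w_1(F)+u\|F\|).$$

**Fact C.3.** If $k$ is Poisson with mean $\lambda>0$, then
$$\Pr[|\sqrt k-\sqrt\lambda|>t]\le2e^{-t^2},\qquad|\mathbb E\sqrt k-\sqrt\lambda|\le\frac1{2\sqrt\lambda}.$$
The first bound follows from Chernoff's inequality and $a\log(a/\lambda)-a+\lambda\ge(\sqrt a-\sqrt\lambda)^2$. The second follows from $(3y-y^2)/2\le\sqrt y\le(1+y)/2$ at $y=k/\lambda$.

**Fact C.4 (exponential weights in a known MDP; after Even-Dar et al., 2009).** Let $b_1,\dots,b_J\in[0,1]^X$ be arbitrary. Let $Q_j$ be the action-value function of $\mu_j$ for $(P^\circ,b_j)$. Start from the uniform $\mu_1$ and set
$$\mu_{j+1}(a\mid h,s)\ \propto\ \mu_j(a\mid h,s)\exp\Bigl(\frac{\sqrt{8\log(A)/J}}{H}\,Q_j(h,s,a)\Bigr).$$
Then, for every Markov policy $\mu$,
$$\sum_{j=1}^J\langle b_j,q^\mu-q^{\mu_j}\rangle\le H^2\sqrt{J\log(A)/2}.$$
Indeed, the performance-difference identity writes the left side as a weighted sum, over $(h,s)$, of regrets of exponential weights with gains in $[0,H]$. Each regret is at most $H\sqrt{J\log(A)/2}$, and the weights sum to at most $H$.

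**Fact C.5 (change of measure; Kaufmann et al., 2016; Domingues et al., 2021).** Consider two MDPs and an algorithm with $\mathbb E\tau<\infty$ in the first. Let ${\rm KL}_x$ be the divergence from the first to the second of one observation at $x$. Suppose an event determined at the stopping time has probabilities $p$ and $p'$ in the two MDPs. Then
$$\sum_x\mathbb E[\text{visits to }x]\,{\rm KL}_x\ \ge\ {\rm kl}(p,p')\ \ge\ p\log\frac1{p'}-\log2,$$
where the expectation is taken in the first MDP and ${\rm kl}$ is the binary relative entropy.
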